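# Weisfeiler and Leman Need No Limit: A Sharp Threshold for Walk Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriege showed that a random walk kernel with a Gaussian re-encoding step reproduces the Weisfeiler-Leman labeling in the limit $\alpha\to\infty$ of its strictness parameter. We remove the limit and determine how large $\alpha$ has to be. On graphs with $n$ nodes, $\alpha=(\frac12+o(1))\ln\ln n$ suffices for any number of iterations: every iteration in which two nodes have different Weisfeiler-Leman labels multiplies their kernel value by at most $e^{-\alpha}$. For example, $\alpha=3$ covers all graphs with up to $10^8$ nodes. For each fixed number $\ell\ge3$ of iterations there is a sharp threshold at $\frac12\ln\ln c$, where $c\le n$ is the number of labels after $\ell-2$ iterations. Below it, distinguishable nodes of a forest can have kernel value at least $1-1/c$. For two iterations the threshold is exactly $\ln 2$. The separation guarantee extends to the associated graph kernel.

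## 1 Introduction

Random walk kernels [8] compare graphs by counting walks with equal label sequences. The Weisfeiler-Leman subtree kernel [15] counts the labels produced by color refinement, an algorithm that also delimits the power of message passing networks [12, 17]. Kriege [10] connected the two kernels. His algorithm counts walks in a product graph and, after each step, replaces the counts by a Gaussian kernel with parameter $\alpha$. For $\alpha\to\infty$ it outputs one for nodes with the same Weisfeiler-Leman label and zero for all other pairs.

This limit is taken for a fixed graph and a fixed number of iterations. It does not say how large $\alpha$ must be as either grows. It also gives up the gradual comparison of neighborhoods, which is the reason for using the kernel.

Several other works study related questions. Chen, Jacob and Mairal [4] link walk and subtree kernels through exact comparisons and propose a Gaussian relaxation. Černý [3] characterizes counts of colored walks by homomorphisms from caterpillars. Neural networks attain Weisfeiler-Leman expressiveness with few random parameters [1] and, for analytic activations, with almost all parameters [2]. Davidson and Dym [6] point out that distinct embeddings can be extremely close, and measure separation in expectation over the parameters. Franks et al. [7] relate expressiveness to generalization through the margin. To our knowledge, no separation bound at finite $\alpha$ was known for Kriege's kernel.

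The closest quantitative result concerns Gaussian mixtures. Regev and Vijayaraghavan [14] show that two mixtures of $k$ standard Gaussians can be almost identical when their centers are only $o(\sqrt{\log k})$ apart. In our scaling, this suggests that $\alpha$ should be of order $\log n$. We show that an exponentially smaller value suffices, because neighborhoods are described by integer vectors.

**Our contribution.** We analyze the algorithm of [10] without changing it.

- We give an explicit value $\alpha=(\frac12+o(1))\ln\ln n$ from which on two nodes first distinguished in iteration $t$ have kernel value at most $e^{-\alpha(\ell-t+1)}$ after $\ell$ iterations (Theorem 8). This value does not depend on $\ell$ or on the degrees, and the bound is attained.
- For every fixed $\ell\ge3$ we show that $\frac12\ln\ln c$ is a sharp threshold, including the constant (Theorem 12). For $\ell\ge4$ this holds even for unlabeled forests. In particular, the limit in [10] is uniform over all labeled graphs if and only if $\ell\le2$.
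- We show that the graph kernel keeps distinguishable graphs at distance at least one (Corollary 13).

The proofs use several known ideas. The halving step in Lemma 5 is the standard argument for finding a vector with a small witness set, see [11, 16]. The decomposition in Lemma 4 is the discrete form of Pólya's criterion [13]. The pigeonhole step in Lemma 10 follows the strategy of [14]. The new parts are a matrix invariant that survives arbitrarily many re-encodings, and a family of graphs on which the kernel itself produces the geometry needed for the pigeonhole step.

## 2 Fundamentals

We fix the notation and recall the result to be improved.

### 2.1 Definitions and notation

Graphs are finite and undirected and carry a node labeling $\sigma$. A graph is *unlabeled* if $\sigma$ is constant. The set of neighbors of $u$ is $\mathcal N(u)$.

We write $X\succeq Y$ if $X-Y$ is positive semidefinite (PSD). The principal submatrix of $X$ on an index set $T$ is $X[T]$. It is padded with zeros when compared with a larger matrix. Unit vectors are denoted by $e_p$, indicator vectors by $\mathbf 1_T$, and the entrywise product by $\circ$. By the Schur product theorem [9],
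$$X\succeq Y\ \text{ and }\ M\succeq0\quad\Longrightarrow\quad M\circ X\succeq M\circ Y. \tag{1}$$

Throughout, $\alpha>0$. For a PSD matrix $Q$ we put
$$\Gamma_Q(x,x')=\exp\big(-\alpha\,(x-x')^\top Q\,(x-x')\big).$$
This is a Gaussian kernel composed with the map $x\mapsto Q^{1/2}x$. Hence its Gram matrix $\Gamma_Q[S]$ on any finite set $S$ is PSD with unit diagonal.

### 2.2 Weisfeiler-Leman refinement

Let $\mathsf{wl}^{(0)}=\sigma$ and
$$\mathsf{wl}^{(i)}(u)=\big(\mathsf{wl}^{(i-1)}(u),\{\!\{\mathsf{wl}^{(i-1)}(w)\mid w\in\mathcal N(u)\}\!\}\big).$$
Let $C_i$ be the set of labels that occur in iteration $i$, and let $c_i=|C_i|$. In a graph with $n$ nodes, $c_0\le c_1\le\dots\le n$.

For $i\ge1$, the *count vector* $x^{(i)}_u\in\mathbb Z^{C_{i-1}}$ lists how many neighbors of $u$ have each label in $C_{i-1}$. A label contains all earlier labels of its node, so $x^{(i)}_u$ determines $x^{(1)}_u,\dots,x^{(i-1)}_u$. Therefore
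$$\mathsf{wl}^{(i)}(u)=\mathsf{wl}^{(i)}(v)\iff \sigma(u)=\sigma(v)\ \text{ and }\ x^{(i)}_u=x^{(i)}_v. \tag{2}$$

### 2.3 Walk kernels with re-encoding

Algorithm 1 of [10] maintains two vectors $w$ and $w^+$. They are indexed by the nodes of the direct product graph, that is, by the pairs $(u,v)$ with $\sigma(u)=\sigma(v)$. Initially all entries are one. With re-encoding, iteration $i\ge1$ consists of four steps, each applied to all pairs simultaneously.

1. Replace $w_{uv}$ by the sum of $w_{u'v'}$ over all $u'\in\mathcal N(u)$ and $v'\in\mathcal N(v)$ with $\sigma(u')=\sigma(v')$.
2. Add $w$ to $w^+$.
3. Output $\kappa_i(u,v)=\exp\big(-\alpha(w^+_{uu}+w^+_{vv}-2w^+_{uv})\big)$.
4. Replace $w_{uv}$ by $\kappa_i(u,v)$.

We set $\kappa_0(u,v)=1$ on the product graph. Pairs outside it have value zero in every iteration. The kernel $\kappa_\ell$ is called $\hat k^{+\mathrm{WL}}_\ell$ in [10]. All our statements concern its exact values.

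**Proposition 1** (Kriege [10, Section 3.2.2]). For a fixed graph and $\ell\ge1$, the limit of $\kappa_\ell(u,v)$ for $\alpha\to\infty$ is one if $\mathsf{wl}^{(\ell)}(u)=\mathsf{wl}^{(\ell)}(v)$, and zero otherwise.

## 3 Comparing nodes at finite $\alpha$

We first write the algorithm as a recursion on Gram matrices. We then identify a property of these matrices that the recursion preserves.

### 3.1 The kernel on Weisfeiler-Leman labels

**Lemma 2.** The value $\kappa_i(u,v)$ depends only on $\mathsf{wl}^{(i)}(u)$ and $\mathsf{wl}^{(i)}(v)$. The resulting matrix $K_i$, indexed by $C_i$, is PSD with unit diagonal. We have $K_0=I$ and, for $i\ge1$,
$$\kappa_i(u,v)=\kappa_{i-1}(u,v)\cdot\Gamma_{K_{i-1}}\big(x^{(i)}_u,x^{(i)}_v\big). \tag{3}$$

*Proof.* The case $i=0$ is immediate. Assume the statement for $i-1$ and abbreviate $x_u=x^{(i)}_u$. If $\sigma(u)\ne\sigma(v)$, both sides of (3) vanish. Otherwise Step 1 produces $w_{uv}=x_u^\top K_{i-1}x_v$. The quantity $w^+_{uu}+w^+_{vv}-2w^+_{uv}$ is initially zero, and Step 2 increases it by $(x_u-x_v)^\top K_{i-1}(x_u-x_v)$. This proves (3). Both factors in (3) are PSD kernels with unit diagonal that depend only on the labels of iteration $i$. By (1), so is their product. ∎

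By (2) and (3), we need a lower bound on $z^\top K_iz$ for nonzero integer vectors $z$. The smallest eigenvalue is too weak for this purpose. Consider an isolated node $v_0$ with label $0$ and $d$ disjoint edges, where the $j$th edge joins a node $v_j$ with label $0$ to a node with label $j$. With $q=e^{-\alpha}$ we have $\kappa_1(v_0,v_j)=q$ and $\kappa_1(v_j,v_k)=q^2$ for distinct $j,k\ge1$. The vector $z=e_0-(dq)^{-1}\sum_{j\ge1}e_j$ gives $z^\top K_1z=(e^{2\alpha}-1)/d$. A constant eigenvalue bound therefore requires $\alpha\ge\frac12\ln n-O(1)$.

We use two weaker properties instead.

**Definition 3.** Let $Q$ be a PSD matrix indexed by a finite set $C$, and let $s>0$.

- $Q$ is *$s$-peelable* if every nonempty $T\subseteq C$ contains an index $p$ with $Q[T]\succeq s\,e_pe_p^\top$.
- $Q$ is *separating* if for every nonempty $T\subseteq C$ there is a nonnegative diagonal matrix $D$ with $Q[T]\succeq D$ and $\operatorname{tr}D\ge1$.

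Taking $T$ to be the support of a vector $z$ shows that a peelable matrix is positive definite. It also shows that a separating matrix satisfies
$$z^\top Qz\ge1\qquad\text{for all } z\in\mathbb Z^C\setminus\{0\}. \tag{4}$$

### 3.2 Gaussian kernels on integer points

For $\tau>0$ let
$$P(\tau)=\prod_{j\ge1}\big(1-e^{-2\tau j}\big)\in(0,1).$$
We start in dimension one.

**Lemma 4.** Let $a<b$ be integers and $\Theta=\big(e^{-\tau(j-k)^2}\big)_{a\le j,k\le b}$.

(i) $\Theta\succeq P(\tau)\,e_ae_a^\top$ and $\Theta\succeq P(\tau)\,e_be_b^\top$.

(ii) If $\tau\ge\ln2$, then $\Theta\succeq\frac12\big(e_ae_a^\top+e_be_b^\top\big)$.

*Proof.* Put $q=e^{-\tau}$.

(i) By translation and reflection, it suffices to prove the second inequality for $a=0$. Since $q^{(j-k)^2}=q^{j^2}(q^{-2k})^jq^{k^2}$, Vandermonde's formula shows that the leading principal minors of $\Theta$ are
$$\Delta_r=\prod_{j=0}^rq^{2j^2}\prod_{0\le j<k\le r}\big(q^{-2k}-q^{-2j}\big)>0.$$
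Thus $\Theta$ is positive definite. The minimum of $z^\top\Theta z$ subject to $z_b=1$ is the Schur complement
$$\frac{\Delta_b}{\Delta_{b-1}}=q^{2b^2}\prod_{j=0}^{b-1}\big(q^{-2b}-q^{-2j}\big)=\prod_{j=1}^b\big(1-q^{2j}\big)\ge P(\tau).$$

(ii) Let $g_r=q^{r^2}$, and let $h_r=g_{r-1}-2g_r+g_{r+1}$ for $r\ge1$. Since $q\le\frac12$, we have $g_r\le g_{r-1}/2$ and hence $h_r\ge0$. Summation by parts gives
$$\sum_{r\ge1}h_r=1-q,\qquad \sum_{r\ge1}h_r\max\{r-j,0\}=g_j\quad(j\ge0).$$
Exactly $\max\{r-|j-k|,0\}$ intervals of $r$ consecutive integers contain both $j$ and $k$. Extending a real vector $z$ by zeros outside $\{a,\dots,b\}$, we obtain
$$z^\top\Theta z=\sum_{r\ge1}h_r\sum_{|L|=r}\Big(\sum_{j\in L}z_j\Big)^2,$$
where $L$ ranges over integer intervals. For each $r$, keep only the interval ending at $a$ and the interval starting at $b$. This yields $z^\top\Theta z\ge(1-q)(z_a^2+z_b^2)$, and $1-q\ge\frac12$. ∎

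The next lemma lifts both estimates to any dimension.

**Lemma 5.** Let $Q$ be $s$-peelable with index set $C$, and let $S\subseteq\mathbb Z^C$ be finite and nonempty. Put $\tau=\alpha s$ and $m=\min\{|C|,\lfloor\log_2|S|\rfloor\}$.

(i) $\Gamma_Q[S]$ is $P(\tau)^m$-peelable.

(ii) If $\tau\ge\ln2$, then $\Gamma_Q[S]$ is separating.

*Proof.* For nonempty $T\subseteq S$, let $C(T)$ be the set of coordinates that are not constant on $T$. Put $m(T)=\min\{|C(T)|,\lfloor\log_2|T|\rfloor\}\le m$. We prove by induction on $|T|$ that

- $\Gamma_Q[T]\succeq P(\tau)^{m(T)}e_xe_x^\top$ for some $x\in T$, and
- if $\tau\ge\ln2$, then $\Gamma_Q[T]$ dominates a nonnegative diagonal matrix of trace at least one.

Both claims are trivial for $|T|=1$, so let $|T|\ge2$. Choose $p\in C(T)$ such that $R=Q[C(T)]-s\,e_pe_p^\top$ is PSD. Differences of points of $T$ vanish outside $C(T)$. Hence
$$\Gamma_Q(x,x')=e^{-\tau(x_p-x'_p)^2}\,\Gamma_R(x,x')\qquad(x,x'\in T). \tag{5}$$
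Let $a<b$ be the smallest and the largest value of $x_p$ on $T$. Let $T_a$ and $T_b$ be the sets of points attaining them.

Suppose that the matrix of Lemma 4 satisfies $\Theta\succeq\omega_ae_ae_a^\top+\omega_be_be_b^\top$. For $z\in\mathbb R^T$, apply this inequality to the vector whose $j$th entry is the sum of all $z_x$ with $x_p=j$. It follows that the first factor in (5), as a matrix on $T$, dominates $\omega_a\mathbf 1_{T_a}\mathbf 1_{T_a}^\top+\omega_b\mathbf 1_{T_b}\mathbf 1_{T_b}^\top$. The second factor is PSD and agrees with $\Gamma_Q$ within $T_a$ and within $T_b$. So (1) gives
$$\Gamma_Q[T]\succeq\omega_a\,\Gamma_Q[T_a]+\omega_b\,\Gamma_Q[T_b]. \tag{6}$$

The sets $T_a$ and $T_b$ are disjoint, so one of them, say $T_a$, has at most $|T|/2$ elements. Also $C(T_a)\subseteq C(T)\setminus\{p\}$. Hence $m(T_a)\le m(T)-1$. The first claim follows from (6) with $(\omega_a,\omega_b)=(P(\tau),0)$ and the induction hypothesis for $T_a$.

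For the second claim, use (6) with $\omega_a=\omega_b=\frac12$. By induction, each of the two terms dominates a nonnegative diagonal matrix of trace at least $\frac12$. ∎

### 3.3 Weisfeiler-Leman expressiveness

Put $m_i=\min\{c_{i-1},\lfloor\log_2c_i\rfloor\}$ for $i\ge1$, and $m_i=0$ for $i\le0$. This sequence is nondecreasing and bounded by $\log_2n$.

**Lemma 6.** Let $i\ge1$. If $K_{i-1}$ is $s$-peelable, then $K_i$ is $P(\alpha s)^{m_i}$-peelable. If moreover $\alpha s\ge\ln2$, then $K_i$ is separating.

*Proof.* Let $T\subseteq C_i$ be nonempty. The matrix $K_i[T]$ is block diagonal, with one PSD block for each initial label. Let $T'$ be the index set of one block, so that $K_i[T]\succeq K_i[T']$.

By (2), the labels in $T'$ have distinct count vectors. These form a set $S\subseteq\mathbb Z^{C_{i-1}}$ with $|S|\le c_i$. By (3), $K_i[T']=M\circ\Gamma_{K_{i-1}}[S]$ for a PSD matrix $M$ with unit diagonal. Every diagonal matrix $D$ satisfies $M\circ D=D$. By (1), the diagonal lower bounds of Lemma 5 therefore also hold for $K_i[T']$. ∎

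The value of $\alpha$ that makes this step repeatable is
$$\alpha_m=\min_{\tau\ge\ln2}\ \tau\,P(\tau)^{-m}.$$
The minimum exists because the function is continuous and at least $\tau$. Clearly $\alpha_0=\ln2$.

With $y=e^{-2\tau}$ we have $-\ln P(\tau)\le\sum_{j\ge1}y^j/(1-y)=y/(1-y)^2$. For $m\ge4$, the choice $\tau=\frac12\ln(m\ln m)$ thus gives
$$\alpha_m\le\tfrac12\ln(m\ln m)\,e^{2/\ln m}=\tfrac12\ln m+\tfrac12\ln\ln m+O(1). \tag{7}$$
The choices $\tau=2.5$ and $\tau=4.5$ give $\alpha_{26}<3$ and $\alpha_{850}<5$.

**Proposition 7.** For every $\alpha>0$, all matrices $K_i$ are positive definite. If $\ell\ge1$, $m\ge m_{\ell-2}$ and $\alpha\ge\alpha_m$, then $K_0,\dots,K_{\ell-1}$ are separating.

*Proof.* The matrix $K_0=I$ is $1$-peelable and separating. By Lemma 6, each $K_i$ is $s_i$-peelable for some $s_i>0$, and hence positive definite.

Now let $\tau$ attain the minimum defining $\alpha_m$, and put $s=\tau/\alpha$. Then $s\le P(\tau)^m\le1$, so $K_0$ is $s$-peelable. Suppose that $1\le i\le\ell-2$ and that $K_{i-1}$ is $s$-peelable. By Lemma 6, $K_i$ is peelable with parameter
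$$P(\tau)^{m_i}\ge P(\tau)^m\ge s.$$
Thus $K_0,\dots,K_{\ell-2}$ are all $s$-peelable. Since $\alpha s=\tau\ge\ln2$, Lemma 6 shows that $K_1,\dots,K_{\ell-1}$ are separating. ∎

**Theorem 8.** Let $u,v$ be nodes of a labeled graph, let $\ell\ge1$, and let $m\ge m_{\ell-2}$.

(a) For every $\alpha>0$, we have $\kappa_\ell(u,v)=1$ if and only if $\mathsf{wl}^{(\ell)}(u)=\mathsf{wl}^{(\ell)}(v)$.

(b) If $\alpha\ge\alpha_m$ and the labels of $u$ and $v$ first differ in iteration $t\le\ell$, then
$$0\le\kappa_\ell(u,v)\le e^{-\alpha(\ell-t+1)}.$$

On graphs with $n$ nodes, $m=\lfloor\log_2n\rfloor$ is admissible for all $\ell$ at once, and then $\alpha_m\le(\frac12+o(1))\ln\ln n$.

*Proof.* Equal labels give the value one by Lemma 2. Suppose that the labels first differ in iteration $t\le\ell$. If $t=0$, the value is zero. Otherwise (2) shows that $z_i=x^{(i)}_u-x^{(i)}_v$ is zero for $i<t$ and a nonzero integer vector for $i\ge t$. By (3),
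$$\kappa_\ell(u,v)=\exp\Big(-\alpha\sum_{i=t}^\ell z_i^\top K_{i-1}z_i\Big).$$
By Proposition 7, each summand is positive. If $\alpha\ge\alpha_m$, each summand is at least one by (4). The last assertion follows from (7). ∎

Proposition 1 follows by letting $\alpha\to\infty$ in (b). Part (a) alone can also be derived from the classical strict positive definiteness of Gaussian kernels, in the spirit of [5]. The main point is part (b).

The bound in (b) is attained for every $\ell$ and $\alpha$. An isolated node and an endpoint of a single edge, all unlabeled, have $t=1$ and kernel value $e^{-\alpha\ell}$. Numerically, (b) holds for $\alpha\ge3$ on all graphs with at most $10^8$ nodes, and for $\alpha\ge5$ on all graphs with at most $10^{250}$ nodes.

## 4 Sharpness of the threshold

We now construct distinguishable nodes whose kernel value is close to one.

### 4.1 Two iterations

For $\ell\le2$, Theorem 8(b) applies to all graphs as soon as $\alpha\ge\alpha_0=\ln2$. For $\ell=2$ this constant is exact.

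**Proposition 9.** If $0<\alpha<\ln2$, there are labeled forests with nodes $u,v$ such that $\mathsf{wl}^{(2)}(u)\ne\mathsf{wl}^{(2)}(v)$ and $\kappa_2(u,v)$ is arbitrarily close to one.

*Proof.* For each $y\in\{0,1\}^d$ create a node $b_y$. Attach to it a leaf with label $j$ for every $j\in\{1,\dots,d\}$ with $y_j=1$. Join $b_y$ to $u$ if $y$ has even weight, and to $v$ otherwise. The nodes $u$, $v$ and $b_y$ have label $0$.

The nodes $b_y$ have distinct labels in iteration one, so $u$ and $v$ differ in iteration two. With $q=e^{-\alpha}>\frac12$, we have $\kappa_1(u,v)=1$ and $\kappa_1(b_y,b_{y'})=q^{\|y-y'\|^2}$. These values form the $d$th Kronecker power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. The difference of the count vectors of $u$ and $v$ is the $d$th Kronecker power of $(1,-1)^\top$. Hence $\kappa_2(u,v)=\exp\big(-\alpha(2-2q)^d\big)$, which tends to one as $d\to\infty$. ∎

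### 4.2 A short integer vector

For even $d$, let $Y$ be the set of vectors in $\{0,1\}^d$ of weight $d/2$. Its size $N=\binom d{d/2}$ is even and satisfies $2^d/(d+1)\le N\le2^{d-1}$. Let $X$ be the set of vectors in $\{0,1\}^Y$ of weight $N/2$.

**Lemma 10.** The following holds for all sufficiently large even $d$. Let
$$0<\alpha\le\frac12\ln\frac d{24\ln d}, \tag{8}$$
let $e^{-\alpha}\le q\le1$, and let $Q=\big(q^{\|y-y'\|^2}\big)_{y,y'\in Y}$. Then there is a nonzero $z\in\{-1,0,1\}^X$ with $\sum_xz_x=0$ and
$$z^\top\Gamma_Q[X]\,z\le4^{1-N}.$$

*Proof.* We show that the Gaussian features of $X$ lie very close to a subspace of dimension much smaller than $|X|$. All estimates for large $d$ are uniform in $\alpha$ and $q$, since $\alpha\le\ln d$.

*Step 1: $Q$ has few large eigenvalues.* The matrix $Q$ is a principal submatrix of the $d$th Kronecker power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$, so it is PSD. The square roots of the eigenvalues of that power sum to
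$$\big(\sqrt{1+q}+\sqrt{1-q}\big)^d\le(4-q^2)^{d/2}\le2^de^{-q^2d/8}\le2^dd^{-3},$$
where the last step uses (8). So the power has at most $2^dd^{-5/2}$ eigenvalues above $1/d$. By Cauchy interlacing [9], the same holds for $Q$.

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $Q$, with orthonormal eigenvectors $f_1,\dots,f_N$. Then $J=\{j\mid\mu_j>1/d\}$ satisfies $|J|\le2Nd^{-3/2}$.

*Step 2: truncating the features.* For $x\in X$ put $\xi_j=\sqrt{2\alpha\mu_j}\,\langle f_j,x\rangle$ and
$$\phi(x)_k=\prod_{j=1}^Ne^{-\xi_j^2/2}\frac{\xi_j^{k_j}}{\sqrt{k_j!}}\qquad(k\in\mathbb N_0^N).$$
The exponential series gives $\langle\phi(x),\phi(x')\rangle=\Gamma_Q(x,x')$. Moreover, $k\mapsto\phi(x)_k^2$ is the distribution of independent Poisson variables with means $\xi_j^2$. These means satisfy
$$\sum_{j\in J}\xi_j^2\le2\alpha\,x^\top Qx\le2\alpha N^2,\qquad \sum_{j\notin J}\xi_j^2\le\frac{2\alpha}d\|x\|^2=\frac{\alpha N}d.$$

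Let $A$ be the set of all $k$ with $\sum_{j\in J}k_j<N^3$ and $\sum_{j\notin J}k_j<N/16$. By the Chernoff bound, a Poisson variable with mean at most $\lambda$ is at least $r>\lambda$ with probability at most $(e\lambda/r)^r$. For large $d$, therefore,
$$\sum_{k\notin A}\phi(x)_k^2\le\Big(\frac{2e\alpha}N\Big)^{N^3}+\Big(\frac{16e\alpha}d\Big)^{N/16}\le16^{-N}. \tag{9}$$
Using $\log_2N\le d$ and $(17e)^{1/16}<2^{0.35}$, we also obtain, for large $d$,
$$|A|\le N^{3|J|}\binom{N+\lfloor N/16\rfloor}{\lfloor N/16\rfloor}\le2^{6N/\sqrt d}\,(17e)^{N/16}\le2^{N/2}.$$

*Step 3: pigeonhole.* For each $U\subseteq X$, record $|U|$ and the integers $\lfloor4^N\sum_{x\in U}\phi(x)_k\rfloor$ for $k\in A$. Since $|\phi(x)_k|\le1$ and $|X|\le2^N$, there are at most $(2^N+1)\,2^{(3N+2)2^{N/2}}$ different records. For large $d$ this is less than $2^{|X|}$, because $|X|\ge2^N/(N+1)$.

Hence two distinct sets $U,U'$ have the same record. The vector $z=\mathbf 1_U-\mathbf 1_{U'}$ is nonzero and has sum zero. The part of $\sum_xz_x\phi(x)$ indexed by $A$ has norm at most $\sqrt{|A|}\,4^{-N}\le2^{-N}$. By (9), the remaining part has norm at most $|X|\,4^{-N}\le2^{-N}$. Thus
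$$z^\top\Gamma_Q[X]\,z=\Big\|\sum_xz_x\phi(x)\Big\|^2\le4^{1-N}.\qquad∎$$

### 4.3 Three or more iterations

We realize the vector $z$ as the difference between two neighborhoods.

**Proposition 11.** Let $d$ be even and sufficiently large, let $\alpha$ satisfy (8), and let $\ell\ge3$. There is a forest with nodes $u,v$ such that
$$\mathsf{wl}^{(\ell)}(u)\ne\mathsf{wl}^{(\ell)}(v),\qquad\kappa_\ell(u,v)>1-2^{-N},\qquad c_{\ell-2}\le\ell d2^d. \tag{10}$$
It has at most $d+1$ initial labels and at most $\ell\,2^{2^d}$ nodes. For $\ell\ge4$ there is also an unlabeled forest satisfying (10).

*Proof.* Let $\eta=0$ in the labeled case and $\eta=1$ in the unlabeled case, and put $h=\ell-\eta\ge3$. Define $\rho_0=0$ and $\rho_{r+1}=e^{-2\alpha(1-\rho_r)}$, so that $0\le\rho_r<1$. Let $Q$ and $z$ be given by Lemma 10 for $q=e^{-\alpha(1-\rho_{h-3})}$.

*Construction.* The forest has two roots $u,v$ of height $h$. Every other node has a *type*, which is used only to describe the construction.

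- The root $u$ has one child of type $x$ for each $x\in X$ with $z_x=1$. The root $v$ has one for each $x$ with $z_x=-1$.
- A node of height $h-1$ and type $x\in X$ has one child of type $y$ for each $y\in Y$ with $x_y=1$.
- A node of height $h-2$ and type $y\in Y$ has one child of type $j$ for each $j\in\{1,\dots,d\}$ with $y_j=1$.
- A node of height $r$ with $1\le r\le h-3$ and type $j$ has a single child, also of type $j$.

We regard $u$ and $v$ as two further types. Nodes of equal height have equally many children. For the roots this holds because $z$ has sum zero. So the automorphisms of this *bare* forest act transitively on each height.

We now *decorate* the nodes of height zero. For $\eta=0$, such a node of type $j$ gets label $j$, and all other nodes get label $0$. For $\eta=1$, it gets $jM$ new leaves, where the integer $M\ge1$ is chosen below.

The label $\mathsf{wl}^{(i)}(w)$ is determined by the ball of radius $i$ around $w$. The decoration of a node is visible in this ball only if that node has distance at most $i-\eta$ from $w$. By transitivity,
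$$\text{all nodes of height }r\text{ have the same label in every iteration } i<r+\eta. \tag{11}$$

*Labels and kernel values.* We show by induction on $r$ that, in iteration $r+\eta$, nodes of height $r$ with different types have different labels, and that $\kappa_{r+\eta}$ on height $r$ is given by a matrix $B_r$ indexed by the types.

For $r=0$ this holds with $B_0=I$ if $\eta=0$, and with $B_0(j,j')=e^{-\alpha M^2(j-j')^2}$ if $\eta=1$.

Let $w,w'$ have height $r\ge1$ and types $\theta,\theta'$. Let $\chi_\theta$ and $\chi_{\theta'}$ be the indicator vectors of the types of their children. By (11), $w$ and $w'$ have equal labels in iteration $r+\eta-1$. The same holds for their parents, if $r<h$. So the first factor in (3) is one, and the parents cancel in the difference of the count vectors. The kernel value is therefore
$$B_r(\theta,\theta')=\Gamma_{B_{r-1}}(\chi_\theta,\chi_{\theta'}). \tag{12}$$
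We use (12) to define $B_r$ also on types that do not occur in the forest. If $\theta\ne\theta'$, then $\chi_\theta\ne\chi_{\theta'}$. By the induction hypothesis the count vectors of $w$ and $w'$ differ, and so do their labels. This completes the induction. In particular, $\mathsf{wl}^{(\ell)}(u)\ne\mathsf{wl}^{(\ell)}(v)$.

Suppose first that $B_0=I$. Then (12) gives $B_r=(1-\rho_r)I+\rho_r\mathbf 1\mathbf 1^\top$ for $r\le h-3$. Differences of vectors in $Y$ have sum zero, so $B_{h-2}=Q$. Hence $B_{h-1}=\Gamma_Q[X]$ and, for large $d$,
$$B_h(u,v)=\exp\big(-\alpha\,z^\top\Gamma_Q[X]\,z\big)\ge1-\alpha4^{1-N}>1-2^{-N}.$$
In the unlabeled case, $B_0\to I$ as $M\to\infty$. By (12), $B_h$ depends continuously on $B_0$. So the strict inequality also holds for sufficiently large $M$.

*Counting.* Consider iteration $\ell-2=h-2+\eta$. By (11), the heights $h$ and $h-1$ contribute one label each. Every other node $w$ lies in the subtree of a node $b$ of height $h-2$. Nodes of height zero outside this subtree have distance at least $h$ from $w$, so their decoration is not visible. The label of $w$ is thus determined by the type of $b$ and the position of $w$ in the subtree. Counting new leaves with the same parent as one position, there are $1+\frac d2(\ell-2)$ positions. Hence
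$$c_{\ell-2}\le2+N\big(1+\tfrac d2(\ell-2)\big)\le\ell d2^d.$$
Finally, there are at most $2^N$ nodes of height $h-1$. For large $d$, the labeled forest therefore has at most $\ell dN2^N\le\ell4^N\le\ell\,2^{2^d}$ nodes. ∎

For $\ell\ge3$, let $E_\ell(\alpha,c)$ be the supremum of $\kappa_\ell(u,v)$ over all labeled graphs with $c_{\ell-2}\le c$ and all nodes with $\mathsf{wl}^{(\ell)}(u)\ne\mathsf{wl}^{(\ell)}(v)$. This is the worst deviation of the kernel from its limit in Proposition 1 on these graphs.

**Theorem 12.** Fix $\ell\ge3$ and $0<\varepsilon<\frac12$. For all sufficiently large $c$,
$$\begin{aligned}
E_\ell(\alpha,c)&\le e^{-\alpha} &&\text{if }\ \alpha\ge(\tfrac12+\varepsilon)\ln\ln c,\\
E_\ell(\alpha,c)&\ge1-1/c &&\text{if }\ 0<\alpha\le(\tfrac12-\varepsilon)\ln\ln c.
\end{aligned}$$
The lower bound holds for labeled forests and, if $\ell\ge4$, for unlabeled forests.

*Proof.* The upper bound is Theorem 8(b) with $m=\lfloor\log_2c\rfloor$, together with (7).

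For the lower bound, let $d$ be the largest even integer with $\ell d2^d\le c$. Then $d=(1+o(1))\log_2c$, so the right-hand side of (8) is $(\frac12-o(1))\ln\ln c$. Also $N\ge\log_2c$ for large $c$. Proposition 11 gives the claim. ∎

Theorem 8 and Proposition 11 also describe graphs of unbounded size over a fixed label set. For $\ell=3$ and $d$ initial labels we have $m_1\le d$, and the threshold is $(\frac12+o(1))\ln d$. For $\ell\ge4$, no finite $\alpha$ keeps the kernel values of distinguishable nodes bounded away from one, even without labels.

## 5 Comparing graphs

With re-encoding and walk count exponent $\beta=0$, the node-centric graph kernel of [10] is
$$\mathcal K_\ell(G,H)=\sum_{i=0}^\ell\ \sum_{u\in V(G)}\ \sum_{v\in V(H)}\kappa_i(u,v),$$
where $\kappa_i$ is computed on the disjoint union of $G$ and $H$. Replacing $\kappa_i(u,v)$ by the indicator of $\mathsf{wl}^{(i)}(u)=\mathsf{wl}^{(i)}(v)$ gives the subtree kernel $\mathcal K^{\mathrm{WL}}_\ell$. The squared distance of the two graphs in feature space is
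$$\delta_\ell(G,H)^2=\mathcal K_\ell(G,G)+\mathcal K_\ell(H,H)-2\mathcal K_\ell(G,H).$$

**Corollary 13.** For every $\alpha>0$, we have $\delta_\ell(G,H)=0$ if and only if $G$ and $H$ have the same label histograms in iterations $0,\dots,\ell$. Now let $\alpha\ge\alpha_m$ with $m=\lfloor\log_2(|V(G)|+|V(H)|)\rfloor$. Then the following hold for every $\ell$.

(a) If the histograms first differ in iteration $t\le\ell$, then $\delta_\ell(G,H)^2\ge\ell-t+1$.

(b) $0\le\mathcal K_\ell(G,H)-\mathcal K^{\mathrm{WL}}_\ell(G,H)\le|V(G)|\,|V(H)|\,/\,(e^\alpha-1)$.

*Proof.* By induction from (3), the value of $\kappa_i$ on two labels does not depend on the graph in which they occur. Let $z_i\in\mathbb Z^{C_i}$ be the difference of the two histograms in iteration $i$. Then $\delta_\ell(G,H)^2=\sum_{i=0}^\ell z_i^\top K_iz_i$. The first statement follows because each $K_i$ is positive definite.

Later labels refine earlier ones, so $z_i\ne0$ for all $i\ge t$. Proposition 7, applied with $\ell+1$ in place of $\ell$, and (4) give (a). By Theorem 8, each pair of nodes contributes between $0$ and $\sum_{j\ge1}e^{-\alpha j}=1/(e^\alpha-1)$ to the difference in (b). ∎

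Equality holds in (a) when $H$ is obtained from $G$ by adding an isolated node.

## 6 Conclusion and future work

Walk kernels with re-encoding separate all Weisfeiler-Leman classes by a constant gap once $\alpha$ is doubly logarithmic in the size of the graph, for any number of iterations. Measured by the number $c_{\ell-2}$ of labels, the threshold $\frac12\ln\ln c_{\ell-2}$ is sharp for every fixed $\ell\ge3$. The forests that show this are extremely large, and $\alpha=5$ suffices for any graph of practical size.

We have not determined the threshold as a function of the number $n$ of nodes alone. For fixed $\ell\ge3$, Proposition 11 and Theorem 8 place it between $(\frac12-o(1))\ln\ln\ln n$ and $(\frac12+o(1))\ln\ln n$. It also remains open how rounding errors propagate through the recursion, and which guarantees hold for continuous attributes.
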